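\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\GAL}{GAL}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\NN}{NN}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}

\title{Hardness of High-Degree Parities:\\ Two Coordinates at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether gradient descent learns the full parity depends on how the network is initialized. Abbe, Cornacchia, H\k{a}z\l{}a and Kougang-Yombi showed that a two-layer ReLU network succeeds from Rademacher weights, but needs exponential time from Gaussian weights, or from Rademacher weights with a Gaussian perturbation of large constant size $\sigma$. Their lower bounds rest on four separate series expansions. This paper replaces all four by one inequality about two coordinates, which holds because the sum and the difference of two i.i.d.\ Gaussians are independent. The rest is Cauchy--Schwarz and induction. The resulting lower bound holds for every constant $\sigma>0$, and extends to every constant depth.
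\end{abstract}

\section{Introduction}
The initial weights of a neural network can decide whether training succeeds. Parities of high degree give a clean example. The usual lower bounds for parities exploit the learner's ignorance of the support. They say nothing about the \emph{full parity} $x_1\cdots x_d$, whose support is known.

Abbe, Cornacchia, H\k{a}z\l{}a and Kougang-Yombi~\cite{ACHK} proved that this single function is easy or hard according to the initialization. A two-layer ReLU network learns it from Rademacher weights. From Gaussian weights, or from sufficiently perturbed Rademacher weights, noisy gradient descent with the correlation loss stays at chance level for exponentially many steps. The negative statement (\cite[Theorems 6--8]{ACHK}) is their main theorem. Its difficulty lies in showing that the population gradient at a random point is exponentially small.

In this paper, we give a short proof of that theorem. The idea is visible for $d=2$. If $h$ is an even function and $x$ is uniform on $\{\pm1\}^2$, then
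\[
\E_x\big[x_1x_2\,h(w_1x_1+w_2x_2)\big]=\tfrac12\big(h(w_1+w_2)-h(w_1-w_2)\big).
\]
For Gaussian weights the two terms on the right are i.i.d., so the mean square of this expression is at most half that of $h(w_1+w_2)$. For perturbed Rademacher weights the two terms are independent given the Rademacher signs, and one half becomes another constant below one. Every further pair of coordinates in the parity contributes the same factor.

The argument uses no property of the activation. It therefore treats both layers and both initializations at once. The complete proof of the lower bound, including the analysis of the dynamics, is Appendix~\ref{app:negative}, which does not depend on the other appendices. To make the separation self-contained, we also prove the positive result for the full parity.

\section{Related Work}
\paragraph{Learning Parities.}
Large classes of parities are hard for statistical query algorithms~(\cite{Kea}) and for noisy gradient descent~(\cite{AS}). The full parity can be learned from a tailored initialization~(\cite{NY}), and weakly learned from a random discrete one~(\cite{AB}). The comparison of training with a label-free ``junk flow'' comes from~\cite{AS,AB} and was applied to a fixed target in~\cite{ACHK}. We claim no novelty for that step. Its version with $\sqrt T$ dependence on time, which we use, has counterparts in~\cite{AB,SS}.

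\paragraph{Alignment Bounds.}
The proof in~\cite{ACHK} writes each squared gradient coordinate as an alternating binomial sum, expands the summand in a series, cancels the low-order terms and estimates the rest. For Gaussian weights it uses the arccosine series in the hidden layer and the Hermite series of ReLU in the output layer. For perturbed weights it uses the tetrachoric series and a ReLU analogue, together with bounds on Hermite polynomials and several truncations. Shoshani and Shamir~\cite{SS} prove hardness of every large fixed parity under Gaussian initialization, also through the arccosine series. Our proof needs no expansion and no truncation.

\paragraph{Kernel Spectra.}
Yang and Salman~\cite{YS} show that the eigenvalues of neural kernels on the hypercube do not increase when the degree goes up by two. Simon et al.~\cite{SDKD} deduce that the full parity is exponentially hard for rotation-invariant kernels. The Gaussian case of our two-coordinate inequality is a close relative of this monotonicity, which offers another route to small Gaussian alignment. Those results rely on rotation invariance, which perturbed Rademacher weights lack.

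\paragraph{Tensorization.}
The independence of Gaussian sums and differences is classical. Proving an inequality for a few coordinates and then inducting is the standard method for hypercontractivity~(\cite{OD}). Our extension to deeper networks uses a special case of Witsenhausen's tensorization of maximal correlation~(\cite{Wit}), which we prove directly.

\section{Setting and Informal Contributions}
Unless stated otherwise, $x$ is uniform on $\{\pm1\}^d$, the target is a parity $\chi_S(x)=\prod_{j\in S}x_j$, and the network is
\begin{equation}\label{eq:net}
\NN(x;\theta)=\sum_{i=1}^n v_i\ReLU(w_i\cdot x+b_i),\qquad \theta=(w,b,v)\in\bR^P .
\end{equation}
The biases may be absent. The predicted label is $\sgn\NN(x;\theta)$, with $\sgn 0=0$. Breaking ties by a fair coin would not change any of our bounds. We write $\|\cdot\|$ for the Euclidean norm and $\Phi$ for the standard Gaussian distribution function.

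\begin{definition}[Perturbed Weights]\label{def:weights}
Let $\mu\ge0$ and $s>0$. A random vector or matrix is \emph{$(\mu,s)$-perturbed} if its entries are independent copies of $\mu r+sg$, where $r$ is uniform on $\{\pm1\}$ and $g\sim\cN(0,1)$ is independent of $r$. Its \emph{contraction factor} is
\[
\rho:=\Phi\Big(\frac{\mu}{\sqrt2\,s}\Big)\in\big[\tfrac12,1\big).
\]
\end{definition}
Gaussian initialization is the case $\mu=0$. The $\sigma$-perturbed Rademacher initialization is the case $s=\sigma\mu$.

\begin{definition}[Noisy-(S)GD]
Given a target $f$ and a loss $L$, \emph{noisy-GD} with learning rate $\gamma\ge0$ and noise level $\tau$ is the iteration
\[
\theta^{t+1}=\theta^t-\gamma\big(\Gamma_f(\theta^t)+Z^t\big),\qquad
\Gamma_f(\theta):=\E_x\nabla_\theta L(\NN(x;\theta),f(x)),
\]
with independent $Z^t\sim\cN(0,\tau^2I)$. In \emph{noisy-SGD}, an average over a fresh batch takes the place of $\E_x$.
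\end{definition}

\begin{definition}[Gradient Alignment, \cite{ACHK}]
For the correlation loss $L(\hat y,y)=-y\hat y$, the \emph{gradient alignment} of a random parameter vector $\theta$ is
\[
\GAL_f(\theta):=\E_\theta\|\Gamma_f(\theta)\|^2=\E_\theta\big\|\E_x f(x)\nabla_\theta\NN(x;\theta)\big\|^2 .
\]
\end{definition}

The two sides of the separation are as follows.

\begin{theorem}[Informal, Positive]
From $\sigma$-perturbed Rademacher weights with $\sigma\le c/d$, a two-layer network of width $O(d^3)$ learns the full parity in polynomially many steps.
\end{theorem}

\begin{theorem}[Informal, Negative]
Let $|S|\ge d/2$. From Gaussian weights, or from $\sigma$-perturbed Rademacher weights with any constant $\sigma>0$, noisy-GD with the correlation loss and subexponential size, time and precision predicts $\chi_S$ with accuracy at most $\frac12+\exp(-\Omega(d))$.
\end{theorem}

\section{Positive Result for Small Perturbations}\label{sec:positive}
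\begin{theorem}\label{thm:positive}
There are constants $c,C>0$ with the following property. Let $f=\chi_{[d]}$ and $Cd^3\le n\le\poly(d)$. Initialize $w_{ij}=r_{ij}+\sigma g_{ij}$ as in Definition~\ref{def:weights}, with $0\le\sigma\le c/d$. Set $v=0$, and set every bias to $0$ for even $d$ and to $-1$ for odd $d$. Each of the following holds with probability $1-O(e^{-d})$.
\begin{enumerate}
\item Train the output layer with the correlation loss, $\gamma>0$ and $\tau\le c\sqrt T/d^2$. After $T\ge1$ steps of noisy-GD, or $T\ge Cd^7$ steps of noisy-SGD with any batch size, every input is classified correctly.
\item Train both layers by noiseless SGD with batch size one and the hinge loss $\max(0,\beta-y\hat y)$, updating whenever $y\hat y\le\beta$. If $0<\gamma\le cd^{-7/2}$ and $0\le\beta\le16d^2n\gamma$, then no sequence of samples causes more than $Cd^3$ updates. Consequently, under any input distribution, $\poly(d)\varepsilon^{-1}\ln(2/\delta)$ steps suffice to reach error $\varepsilon$ with confidence $1-\delta$.
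\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:positive}, follows the margin argument of~\cite{ACHK} and the perceptron argument of~\cite{NY}. A two-coordinate calculation replaces the binomial identities of~\cite{ACHK}, and Bernstein's inequality lowers the width from $d^4$ to $d^3$. We do not revisit their positive results for other activations or for almost-full parities.

\section{Negative Results}\label{sec:negative}
Throughout this section, all parameters are trained by noisy-GD with the correlation loss and $\tau>0$. Probabilities are over the initialization, the training noise and a fresh input.

\subsection{General Targets}
A network has a \emph{linear output layer} if it has the form $\sum_i v_i\NN_i(x;\theta')$, where $\theta=(v,\theta')$.

\begin{theorem}[General Targets]\label{thm:general}
Consider any input distribution, any $\pm1$-valued target $f$ and any network with a linear output layer. Assume that negating $v$ preserves the law of $\theta^0$. Let $H\sim\cN(0,I_P)$ be independent of $\theta^0$, and suppose that $\GAL_f(\theta^0+\lambda H)\le\varepsilon$ whenever $\lambda^2\le T\gamma^2\tau^2$. Then
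\[
\Pr\big[\sgn\NN(x;\theta^T)=f(x)\big]\le\frac12+\frac{\sqrt{T\varepsilon}}{2\tau}.
\]
\end{theorem}
This implies \cite[Theorem 6]{ACHK}, where the numerator is $T\sqrt\varepsilon$.

\subsection{High-Degree Parities}
\begin{theorem}[Parities]\label{thm:main}
Let $|S|\ge2$. In the network~\eqref{eq:net}, let $w^0,b^0,v^0$ be independent, with $w^0$ being $(\mu,s)$-perturbed and $v^0$ distributed as $-v^0$. Put $R:=\E\|\theta^0\|^2+PT\gamma^2\tau^2$. Then
\[
\Pr\big[\sgn\NN(x;\theta^T)=\chi_S(x)\big]\le\frac12+\frac{\sqrt{T(d+1)R}}{2\tau}\;\rho^{(|S|-2)/4}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Fix any $\sigma_0>0$. Let $|S|\ge d/2$ and $n,T,\gamma,\tau,1/\tau\le\exp(o(d))$. Let $v^0\sim\cN(0,I_n/n)$, and let the biases be absent or i.i.d.\ $\cN(0,\sigma_b^2)$ with $\sigma_b\le\exp(o(d))$. Independently, draw the hidden weights i.i.d.\ from either
\begin{enumerate}
\item[(a)] $\cN(0,1/d)$, or
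\item[(b)] the law of $(r+\sigma g)/\sqrt d$, where $\sigma_0\le\sigma\le\exp(o(d))$.
\end{enumerate}
Then $\Pr[\sgn\NN(x;\theta^T)=\chi_S(x)]\le\frac12+\exp(-\Omega(d))$.
\end{corollary}

Case (a) contains \cite[Theorem 7]{ACHK}. Case (b) contains \cite[Theorem 8]{ACHK}, which is stated for the full parity, no biases and a sufficiently large $\sigma_0$. We obtain Theorem~\ref{thm:main} by inserting the next estimate into Theorem~\ref{thm:general}.

\begin{proposition}\label{prop:gal}
Let $|S|\ge2$. If $w$ is $(\mu,s)$-perturbed and independent of $(b,v)$, then
\[
\GAL_{\chi_S}(\theta)\le\rho^{|S|/2-1}\,\E_{\theta,x}\|\nabla_\theta\NN(x;\theta)\|^2\le\rho^{|S|/2-1}(d+1)\,\E\|\theta\|^2 .
\]
\end{proposition}

In turn, the proposition comes from applying one lemma to each coordinate of the gradient.

\begin{lemma}[Pairing]\label{lem:pair}
Let $w\in\bR^d$ be $(\mu,s)$-perturbed. For every measurable $h:\bR\to\bR$ and every $S\subseteq[d]$,
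\begin{equation}\label{eq:pair}
\E_w\Big[\big(\E_x\,\chi_S(x)\,h(w\cdot x)\big)^2\Big]\le\rho^{\lfloor|S|/2\rfloor}\;\E_{w,x}\big[h(w\cdot x)^2\big].
\end{equation}
\end{lemma}

The proofs are in Appendix~\ref{app:negative}.

\begin{remark}
For Gaussian weights and $h(z)=\one(z>0)$, the right side of~\eqref{eq:pair} is $2^{-\lfloor|S|/2\rfloor-1}$. This recovers, with a better exponent, the bound $6e^{-|S|/4}$ of~\cite{SS} on the mean squared Fourier coefficients of a random halfspace.
\end{remark}

\begin{remark}
The perturbation may tend to zero. For $\sigma=1/\sqrt{\ln d}$ we have $1-\rho=d^{-1/4-o(1)}$. If $|S|\ge d/2$ and $T,R,1/\tau$ are polynomial, Theorem~\ref{thm:main} then bounds the advantage over guessing by $\exp(-d^{3/4-o(1)})$.
\end{remark}

\subsection{Deeper Networks}
Lemma~\ref{lem:pair} remains true, with the same $\rho$, when $h$ depends on all the first-layer neurons. We check this in Appendix~\ref{app:deep} and deduce an extension that~\cite{ACHK} left open.

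\begin{corollary}\label{cor:deep}
Corollary~\ref{cor:main} also holds for fully connected ReLU networks of any constant depth with a linear output layer and $P\le\exp(o(d))$. Here the first-layer weights are drawn as in (a) or (b), and each other parameter is drawn independently as $\mu_pr+s_pg$, with $0\le\mu_p,s_p\le\exp(o(d))$.
\end{corollary}

\section{Conclusion}
In this paper, we traced the hardness of high-degree parities to a constant loss of correlation for each pair of coordinates. The loss occurs as soon as the weights have a Gaussian component, and our bound on it vanishes at the Rademacher initialization, where learning is possible. Our results do not cover perturbations between the orders $1/d$ and $1/\sqrt{\log d}$. As in~\cite{ACHK}, the lower bound is limited to the correlation loss, for which the junk flow is a Gaussian random walk.

\appendix

\section{Proofs for Section~\ref{sec:positive}}\label{app:positive}
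Let $b$ be the common bias. At initialization, define $z(x),u\in\bR^n$ by $z_i(x)=\ReLU(w_i\cdot x+b)$ and $u=\E_xf(x)z(x)$. We take $c\le1$. The positive constants $\kappa,\kappa',\kappa''$ and all implied constants are independent of $c$ and $C$.

\subsection{The Margin at Initialization}
Let $\Delta=\E_xf(x)\ReLU(x_1+\dots+x_d+b)$. The integer $y=x_3+\dots+x_d+b$ is even, so
\[
\E_{x_1,x_2}\,x_1x_2\ReLU(y+x_1+x_2)=\tfrac14\big(\ReLU(y+2)-2\ReLU(y)+\ReLU(y-2)\big)=\tfrac12\one(y=0).
\]
The event $y=0$ determines $x_3\cdots x_d$. Hence $|\Delta|=\frac12\Pr[y=0]=\Theta(d^{-1/2})$. Since ReLU is $1$-Lipschitz, $|u_i-f(r_i)\Delta|\le\sigma\|g_i\|$. For small $c$, this gives $\E u_i^2\ge(|\Delta|-\sigma\sqrt d)^2\ge\Delta^2/4$.

Multiplying $w_i$ coordinatewise by $x$ preserves its law and turns $u_iz_i(1,\dots,1)$ into $f(x)u_iz_i(x)$. So the mean of $f(x)u_iz_i(x)$ does not depend on $x$, and averaging over $x$ shows that it equals $\E u_i^2$.

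The sub-Gaussian norms of $u_i$ and $z_i(x)$ are $O(d^{-1/2})$ and $O(\sqrt d)$, so their product has sub-exponential norm $O(1)$. By Bernstein's inequality, an average of $n$ independent such variables deviates from its mean by $t\le1$ with probability at most $2e^{-\Omega(nt^2)}$ (\cite[Sections 2.7--2.8]{Ver}). Take $t=\Delta^2/8$ and a union bound over $x$. For large $C$, except with probability $e^{-d}$,
\begin{equation}\label{eq:margin}
f(x)\langle u,z(x)\rangle\ge\kappa n/d\qquad\text{for all }x\in\{\pm1\}^d.
\end{equation}
A standard Gaussian vector in $\bR^k$ has norm above $3\sqrt k$ with probability at most $e^{-2k}$. Applying this to each $g_i$, we may also assume that $|u_i|=O(d^{-1/2})$ and $z_i(x)=O(d)$ for all $i$ and $x$.

\subsection{Proof of Theorem~\ref{thm:positive}}
\paragraph{Correlation loss.}
After $T$ steps, $v=\gamma T(u+\xi+\zeta)$, where $\xi\sim\cN(0,\tau^2I_n/T)$ and $\zeta$ is the average sampling error. By~\eqref{eq:margin}, all inputs are classified correctly once $\|\xi\|,\|\zeta\|\le\kappa'\sqrt n/d^2$. For small $c$, the bound on $\xi$ fails with probability at most $e^{-2n}$. For GD, $\zeta=0$. For SGD, each $\zeta_i$ averages at least $T$ independent centered variables of size $O(d)$. By Hoeffding's inequality, the bound on $\zeta$ fails with probability at most $2ne^{-\Omega(T/d^6)}=O(e^{-d})$.

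\paragraph{Hinge loss.}
Choose $\eta=\kappa''\sqrt{n/d}$ so that $\|u\|\eta\le\kappa n/(2d)$. Suppose that before each of the first $m$ updates, the feature vector of every input $x$ is within $\eta$ of $z(x)$. Each of these updates adds $\gamma f(x)$ times the current feature vector of the sample $x$ to $v$. It therefore raises $\langle u,v\rangle$ by at least $\gamma\kappa n/(2d)$, and raises $\|v\|^2$ by at most $2\gamma\beta+O(\gamma^2d^2n)=O(\gamma^2d^2n)$. Thus
\[
m\gamma\kappa n/(2d)\le\|u\|\,\|v\|=O\big(\sqrt{n/d}\cdot\gamma d\sqrt{nm}\big),
\]
so $m=O(d^3)$. An update moves each feature vector by at most $\gamma(d+1)\|v\|$. The total movement is then $O(m^{3/2}\gamma^2d^2\sqrt n)=O(c^2\sqrt{n/d})$, which is below $\eta$ for small $c$. By induction the supposition always holds, and there are at most $Cd^3$ updates.

With i.i.d.\ samples, stop after $K=\lceil\varepsilon^{-1}\ln((Cd^3+1)/\delta)\rceil$ consecutive samples cause no update. At most $Cd^3+1$ networks are visited, and one with error above $\varepsilon$ survives $K$ samples with probability at most $e^{-\varepsilon K}$. A union bound completes the proof.\qed

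\section{Proofs for Section~\ref{sec:negative}}\label{app:negative}

\subsection{Proof of Theorem~\ref{thm:general}}
Let $\psi^0=\theta^0$ and $\psi^{t+1}=\psi^t-\gamma Z^t$ be the junk flow, so that $\psi^t$ has the law of $\theta^0+\gamma\tau\sqrt t\,H$. Negating the output weights preserves this law and negates the output. Hence $\psi^T$ has accuracy at most $\frac12$. This settles the case $\gamma=0$.

Let $\gamma>0$. From a point $y$, the chains $\psi$ and $\theta$ move to $\cN(y,\gamma^2\tau^2I)$ and $\cN(y-\gamma\Gamma_f(y),\gamma^2\tau^2I)$, respectively. The KL divergence between these Gaussians is $\|\Gamma_f(y)\|^2/(2\tau^2)$. By the chain rule,
\[
\KL\big(\psi^0,\dots,\psi^T\,\big\|\,\theta^0,\dots,\theta^T\big)=\sum_{t=0}^{T-1}\frac{\GAL_f(\psi^t)}{2\tau^2}\le\frac{T\varepsilon}{2\tau^2}.
\]
By Pinsker's inequality $\TV\le\sqrt{\KL/2}$, the accuracies of $\theta^T$ and $\psi^T$ differ by at most $\sqrt{T\varepsilon}/(2\tau)$.\qed

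\subsection{Proposition~\ref{prop:gal} implies Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}
The hidden weights of $\theta^0+\lambda H$ are $(\mu,\sqrt{s^2+\lambda^2})$-perturbed and independent of the other parameters. Their contraction factor is at most $\rho$. For $\lambda^2\le T\gamma^2\tau^2$ we also have $\E\|\theta^0+\lambda H\|^2\le R$. So Theorem~\ref{thm:general} applies with $\varepsilon=\rho^{|S|/2-1}(d+1)R$, which proves Theorem~\ref{thm:main}.

In Corollary~\ref{cor:main}, the factor $\sqrt{T(d+1)R}/\tau$ is at most $\exp(o(d))$. Moreover, $\rho=\frac12$ in case (a), and $\rho\le\Phi(1/(\sqrt2\sigma_0))<1$ in case (b).\qed

\subsection{Lemma~\ref{lem:pair} implies Proposition~\ref{prop:gal}}\label{app:gal}
Condition on $(b,v)$. The partial derivatives of the network with respect to $v_i$, $b_i$ and $w_{ij}$ are
\[
\ReLU(w_i\cdot x+b_i),\qquad v_i\one(w_i\cdot x+b_i\ge0),\qquad x_jv_i\one(w_i\cdot x+b_i\ge0).
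\]
Each has the form $h(w_i\cdot x)$ or $x_jh(w_i\cdot x)$. Both $\chi_S$ and $x_j\chi_S$ are parities of degree at least $|S|-1$, and $\lfloor(|S|-1)/2\rfloor\ge|S|/2-1$. Applying Lemma~\ref{lem:pair} to each derivative, summing, and averaging over $(b,v)$ gives the first inequality. The second follows from
\[
\E_x\|\nabla_\theta\NN(x;\theta)\|^2\le\sum_{i=1}^n\big(\|w_i\|^2+b_i^2+(d+1)v_i^2\big)\le(d+1)\|\theta\|^2 .
\]
This proves the proposition.\qed

\subsection{Proof of Lemma~\ref{lem:pair}}\label{app:pair}
We may assume that $M:=\E_{w,x}h(w\cdot x)^2$ is finite.

\paragraph{Two coordinates.}
Let $d=|S|=2$. The map $x\mapsto-x$ fixes $x_1x_2$ and negates $w\cdot x$. So replacing $h(z)$ by $\frac12(h(z)+h(-z))$ leaves the left side of~\eqref{eq:pair} unchanged and, by convexity, does not increase $M$. We may thus take $h$ to be even. With $U=w_1+w_2$ and $V=w_1-w_2$, we have $M=\frac12\E[h(U)^2+h(V)^2]$, and the left side of~\eqref{eq:pair} is
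\begin{equation}\label{eq:two}
\tfrac14\E\big(h(U)-h(V)\big)^2=\tfrac12\big(M-\E\,h(U)h(V)\big).
\end{equation}
Given the signs $r_1,r_2$, the variables $U$ and $V$ are \emph{independent} Gaussians of variance $2s^2$, because $g_1+g_2$ and $g_1-g_2$ are independent. One of them has mean $0$ and the other has mean $\pm2\mu$. Let $p$ and $q$ be the densities of $\cN(0,2s^2)$ and $\cN(2\mu,2s^2)$. As $h$ is even,
\[
\E\,h(U)h(V)=\Big(\int hp\Big)\Big(\int hq\Big),\qquad M=\tfrac12\int h^2(p+q).
\]
We have $p\ge q$ to the left of $\mu$ and $p\le q$ to the right, so $\frac12\int|p-q|=2\rho-1$. By $-AB\le\frac14(A-B)^2$, Cauchy--Schwarz and $|p-q|\le p+q$,
\begin{equation}\label{eq:corr}
-\E\,h(U)h(V)\le\tfrac14\Big(\int h\,(p-q)\Big)^2\le\tfrac14\Big(\int|p-q|\Big)\Big(\int h^2|p-q|\Big)\le(2\rho-1)M .
\end{equation}
Hence~\eqref{eq:two} is at most $\rho M$.

\paragraph{Induction.}
For $|S|\le1$, inequality~\eqref{eq:pair} is Jensen's inequality. Otherwise, relabel so that $1,2\in S$. Let $S'=S\setminus\{1,2\}$, let $w',x'$ consist of the coordinates $3,\dots,d$, and put
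\[
Y=w_1x_1+w_2x_2,\qquad G_{w'}(y)=\E_{x'}\,\chi_{S'}(x')\,h(y+w'\cdot x').
\]
The left side of~\eqref{eq:pair} equals
\[
\E_{w'}\E_{w_1,w_2}\big(\E_{x_1,x_2}\,x_1x_2\,G_{w'}(Y)\big)^2
\overset{(a)}{\le}\rho\,\E_Y\E_{w'}\,G_{w'}(Y)^2
\overset{(b)}{\le}\rho^{1+\lfloor|S'|/2\rfloor}\,\E\,h(Y+w'\cdot x')^2 .
\]
Here $(a)$ is the two-coordinate case for the function $G_{w'}$, with $w'$ fixed. Step $(b)$ is the induction hypothesis for the function $h(Y+\cdot)$, with $Y$ fixed; note that $Y$ is independent of $(w',x')$. The last expression is $\rho^{\lfloor|S|/2\rfloor}M$.\qed

\section{Deeper Networks: Proof of Corollary~\ref{cor:deep}}\label{app:deep}
We first show that~\eqref{eq:pair} holds with $h(Wx)$ in place of $h(w\cdot x)$, for a $(\mu,s)$-perturbed matrix $W\in\bR^{n\times d}$ and any measurable $h:\bR^n\to\bR$. Repeat Appendix~\ref{app:pair} with $w_j$ denoting the $j$-th column of $W$. Only the bound $-\E\,h(U)h(V)\le(2\rho-1)M$ in~\eqref{eq:corr} needs a new proof.

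Put $\bar q(y)=\frac12(q(y)+q(-y))$, $m=\frac12(p+\bar q)$ and $e=(p-\bar q)/(p+\bar q)$. The pairs $(U_i,V_i)$ are i.i.d.\ with density
\[
\tfrac12\big(p(y)\bar q(y')+\bar q(y)p(y')\big)=m(y)m(y')\big(1-e(y)e(y')\big).
\]
We have $\int em=0$ and $\alpha:=\int e^2m\le\int|e|m=\frac12\int|p-\bar q|\le2\rho-1$. So the functions $e_I(y)=\prod_{i\in I}e(y_i)$, for $I\subseteq[n]$, are orthogonal in $L^2(m^{\otimes n})$, with squared norm at most $\alpha$ when $I\ne\emptyset$. Expanding the product density and applying Bessel's inequality gives
\[
-\E\,h(U)h(V)=-\sum_{I\subseteq[n]}(-1)^{|I|}\langle h,e_I\rangle^2\le\sum_{I\ne\emptyset}\langle h,e_I\rangle^2\le\alpha\langle h,h\rangle\le(2\rho-1)M .
\]

Now take a network of depth $\ell$ with first-layer matrix $W$, and condition on its other parameters. Every partial derivative has the form $h(Wx)$ or $x_jh(Wx)$. As in Appendix~\ref{app:gal},
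\[
\GAL_{\chi_S}(\theta)\le\rho^{|S|/2-1}\,\E\|\nabla_\theta\NN(x;\theta)\|^2
\]
for every $\theta=\theta^0+\lambda H$. Each partial derivative is a sum over paths of distinct products of fewer than $\ell$ parameters, with coefficients in $[-1,1]$. Its absolute value is therefore at most $(1+\sum_p|\theta_p|)^\ell$. For constant $\ell$ and $\lambda^2\le T\gamma^2\tau^2$, Minkowski's inequality gives $\E\|\nabla_\theta\NN\|^2\le\exp(o(d))$. Theorem~\ref{thm:general} now applies with $\varepsilon=\exp(-\Omega(d))$.\qed

\end{document}
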